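# Existence of consistent criteria for selecting the quasi true model with data missing at random

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

With complete data, penalized likelihood identifies the smallest of several nested models that is closest to the true distribution, even when all the models are wrong. We determine when any procedure can do so with data missing at random. The records are i.i.d. with an unknown bounded density on a cube, the probability of a complete record has a known positive lower bound, and the candidates are Lipschitz families with compact parameter sets.

We first allow arbitrary missing data patterns, whose probabilities range over separate classes satisfying a closedness or completeness condition. Every candidate family then admits a consistent rule if and only if each class is a countable union of totally bounded subsets of $L^1$, and in that case a weighted information criterion is strongly consistent. Continuity of the mechanism is not enough. For a single block of missing variables we settle the question for all classes of mechanisms: every family admits a consistent rule if and only if the conditional entropy of the missingness indicator can be consistently estimated from below. This can hold even when no rate of convergence exists.

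**KEYWORDS** Consistency; Information criteria; Kullback–Leibler divergence; Missing at random; Misspecification.

**MATHEMATICS SUBJECT CLASSIFICATION** 62F12; 62D10; 62G20

## 1. Introduction

Suppose that nested parametric families are proposed for an unknown density $g$, which may belong to none of them. The smallest family attaining the least Kullback–Leibler divergence from $g$ is called the quasi true model. For criteria of the type introduced by Akaike (1973) and Schwarz (1978), Nishii (1988) showed that this model is eventually selected, almost surely, when the penalty factor grows faster than $\log\log n$ and more slowly than $n$. No smoothness of $g$ is involved.

Criteria for incomplete data were proposed by Shimodaira (1994), Cavanaugh and Shumway (1998) and Ibrahim et al. (2008). El Matouat et al. (2016) raised the problem of extending Nishii's theorem to this setting, with the quasi true model still defined by the complete data divergence. Their Assumption A4 postulates that the *EM* estimate converges to the complete data quasi true parameter. For a wrong model this is a real restriction, because the *EM* algorithm maximizes the observed data likelihood. Shimodaira and Maeda (2018) assume that the conditional law of the missing data is correctly specified. Hens et al. (2006) avoid such assumptions by weighting the complete cases in *AIC*, but the weights must then be known or estimated. This leaves open how much has to be known about the missing data mechanism for a consistent rule to exist.

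The closest negative result is that of Robins and Ritov (1997). They proved that, without smoothness, a mean cannot be estimated uniformly consistently, or at an algebraic rate, unless the selection probabilities are used. Rates over Hölder classes are given by Robins et al. (2017). Nonparametric estimation under non-monotone patterns is studied by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026). These results do not decide our question, since consistency of selection requires neither uniformity nor a rate. Le Cam and Schwartz (1960) and Dembo and Peres (1994) gave abstract topological conditions for consistent estimation and testing. Boeken et al. (2026) combined such conditions with Baire's theorem to show that conditional independence has no consistent finite-precision test, and they restored testability under equicontinuity. We borrow the use of rough perturbations from Robins and Ritov, and the category argument from this second line of work.

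In this paper, we obtain conditions on the class of mechanisms that are both necessary and sufficient. We work with i.i.d. records, bounded densities, and a probability of a complete record that is bounded below. Our results are the following.

1. For arbitrary patterns, with a separate class for each pattern probability, the maximal expected log-likelihoods of all candidate families can be estimated at some rate if and only if each class has a common modulus of continuity in $L^1$ (Theorem 1).
2. If the classes are also regular, as the usual parametric and smoothness classes are, the same condition is necessary and sufficient for consistent selection in all candidate families. One explicit criterion succeeds whenever this is possible (Theorem 2).
3. For one missing block and a completely arbitrary class, consistent selection in all families is possible if and only if one scalar, the entropy of missingness, can be consistently estimated from below (Theorem 3). This also settles dropout with a separate class for each hazard (Corollary 1).

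Section 2 deals with estimation and Section 3 with selection. Section 4 gives examples. In particular, no rule can consistently select a partly missing covariate in a misspecified linear regression if the density and the mechanism are only known to be continuous.

## 2. Weighted maximum likelihood estimation with missing data

Let $X$ take values in $I=[0,1]^d$, $d\ge2$. Its density $g$ belongs to the set $\mathcal G$ of all bounded densities. For $r\subset\{1,\dots,d\}$, we write $x_r$ for the corresponding subvector and $g_r$ for the corresponding marginal. Functions equal almost everywhere are identified.

Let $\mathcal R$ be a nonempty family of proper subsets of $\{1,\dots,d\}$, and let $*$ denote the full set. A *mechanism* is a family $\pi=(\pi_r)_{r\in\mathcal R}$ of nonnegative measurable functions $\pi_r(x_r)$ such that $\pi_*=1-\sum_{r\in\mathcal R}\pi_r\ge0$. The set $R$ of observed coordinates satisfies
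$$P(R=r\mid X=x)=\pi_r(x_r),\qquad r\in\mathcal R\cup\{*\}.$$
Thus the data are missing at random (Rubin, 1976). We observe $n$ independent copies of $(R,X_R)$. Their common law $P_{g,\pi}$ has density $\pi_rg_r$ on pattern $r$.

The candidate models are $\mathcal M_k=\{f(\cdot,\theta),\ \theta\in\Theta_k\}$, $k=1,\dots,K$. Set $l(\theta,x)=\log f(x,\theta)$.

**Assumption A1.** The sets $\Theta_1\subset\dots\subset\Theta_K\subset\mathbb R^\nu$ are nonempty and compact. There is $F\in L^2(I)$ such that $|l(\theta,x)|\le F(x)$ and $|l(\theta,x)-l(\theta',x)|\le F(x)|\theta-\theta'|$ for $x\in I$ and $\theta,\theta'\in\Theta_K$.

The quasi true model is $\mathcal M_{q(g)}$, where
$$e_k(g)=\max_{\theta\in\Theta_k}\int l(\theta,x)g(x)\,dx,\qquad q(g)=\min\{k:\ e_k(g)=e_K(g)\}.$$
What is known about the mechanism is described by a class $\Pi$.

**Assumption A2.** $\Pi=\prod_{r\in\mathcal R}\Pi_r$, where $\Pi_r$ is a nonempty set of measurable functions of $x_r$ with values in $[0,c_r]$. The constants $c_r>0$ are known, and $c=1-\sum_rc_r>0$.

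### 2.1 The weighted likelihood

We estimate the mechanism from the likelihood of the patterns, as Sun and Tchetgen Tchetgen (2018) do for parametric mechanisms. Put $J=|\mathcal R|+1$, let $n>J$, and let $m_n$ be the largest integer with $2^{dm_n}\le\sqrt n$. Let $\mathcal S_n$ be the set of mechanisms that are constant on the dyadic cubes of side $2^{-m_n}$ and whose $J$ probabilities are positive multiples of $1/n$. Then $|\mathcal S_n|\le n^{J\sqrt n}$. Let $\hat\pi$ minimize
$$\mathcal L_n(\sigma)=-\frac1n\sum_{i=1}^n\log\sigma_{R_i}(X_{i,R_i})$$
over $\mathcal S_n$. The minimum $\hat H_n=\mathcal L_n(\hat\pi)$ estimates the *entropy of missingness*
$$H=-E\log\pi_R(X_R),$$
which is the conditional entropy of $R$ given $X$. Finally, define
$$\hat w_i=\frac{1\{R_i=*\}}{\max(\hat\pi_*(X_i),c)},\qquad \hat e_n(k)=\max_{\theta\in\Theta_k}\frac1n\sum_{i=1}^n\hat w_i\,l(\theta,X_i).$$
These statistics depend on $\Pi$ only through $c$.

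### 2.2 Asymptotic results

For a function $a$, let $a^{(m)}$ be its average over the dyadic cubes of side $2^{-m}$. Averaging the components of a mechanism $\pi$ gives a mechanism $\pi^{(m)}$. The quantity $\omega_n=\sum_{r\in\mathcal R}\|\pi_r-\pi_r^{(m_n)}\|_1$ tends to zero.

**Proposition 1.** *Suppose that A1 holds, that $g\in\mathcal G$ and that $\pi_*\ge c$. Then, almost surely,*
$$-o(n^{-1/5})\le \hat H_n-H\le O(\omega_n^{1/2})+o(n^{-1/5}),\tag{1}$$
$$\max_k|\hat e_n(k)-e_k(g)|=O\Big(\big(|\hat H_n-H|+n^{-1/5}\big)^{1/2}\Big).\tag{2}$$

**Proof.** For $\sigma\in\mathcal S_n$, the variables $-\log\sigma_R(X_R)$ and $1\{R=*\}(\sigma_*-\pi_*)^2(X)$ lie in $[0,\log n]$. Apply Hoeffding's inequality at level $n^{-0.22}$, a union bound and the Borel–Cantelli lemma. Almost surely, their empirical means differ from their expectations by $o(n^{-1/5})$, uniformly in $\sigma\in\mathcal S_n$.

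The expectation of $\mathcal L_n(\sigma)$ is
$$\mathcal L(\sigma)=H+\int KL\big(\pi(x),\sigma(x)\big)g(x)\,dx,$$
where $KL$ is the divergence between probability vectors. This gives the lower bound in (1).

With $m=m_n$, since $t\log t$ is Hölder continuous of order $1/2$ on $[0,1]$,
$$\mathcal L(\pi^{(m)})-H\le\|g\|_\infty\sum_{r\in\mathcal R\cup\{*\}}\int\big(\pi_r\log\pi_r-\pi_r^{(m)}\log\pi_r^{(m)}\big)=O(\omega_n^{1/2}).$$
Set $\sigma_r=(\lfloor(n-J)\pi_r^{(m)}\rfloor+1)/n$ for $r\in\mathcal R$. Then $\sigma\in\mathcal S_n$, and $\sigma_r\ge(1-J/n)\pi_r^{(m)}$ for every pattern, including $*$. Hence $\mathcal L(\sigma)\le\mathcal L(\pi^{(m)})+O(1/n)$, and the upper bound in (1) follows.

Let $w_i=1\{R_i=*\}/\pi_*(X_i)$, so that $|\hat w_i-w_i|\le c^{-2}1\{R_i=*\}|\hat\pi_*-\pi_*|(X_i)$. The uniform deviation bound and Pinsker's inequality give
$$\frac{c^4}n\sum_i(\hat w_i-w_i)^2\le\mathcal L(\hat\pi)-H+o(n^{-1/5})\le|\hat H_n-H|+o(n^{-1/5}).$$
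By the Cauchy–Schwarz inequality and the strong law for $F^2$, replacing $\hat w_i$ by $w_i$ changes $\hat e_n(k)$ by at most the order stated in (2).

It remains to bound $V_n=\sup_\theta\big|\sum_{i\le n}\big(w_il(\theta,X_i)-\int l(\theta,\cdot)g\big)\big|$, whose summands are centered. For a class indexed by a bounded Euclidean set, with square integrable envelope and Lipschitz constant, one has $EV_n=O(\sqrt n)$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Since $V_n$ is a submartingale, Doob's inequality gives
$$P\Big(\max_{n\le2^j}V_n>2^{3j/4}\Big)=O(2^{-j/4}).$$
Thus $V_n/n=O(n^{-1/4})$ almost surely, which proves (2). □

So the $e_k(g)$ can be consistently estimated under every mechanism with $\pi_*\ge c$. The obstructions found below are not failures of identification.

### 2.3 Existence of an order of consistency

We say that a uniformly bounded class $\mathcal A$ has a *common modulus* if there is a positive sequence $\varepsilon_m\to0$ such that $\|a-a^{(m)}\|_1=O(\varepsilon_m)$ for each $a\in\mathcal A$. The constant may depend on $a$.

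**Lemma 1.** *$\mathcal A$ has a common modulus if and only if it is a countable union of totally bounded subsets of $L^1$.*

**Proof.** Given a common modulus, the sets $\{a\in\mathcal A:\|a-a^{(m)}\|_1\le N\varepsilon_m\text{ for all }m\}$ are totally bounded and cover $\mathcal A$.

Conversely, let totally bounded sets $S_1\subset S_2\subset\cdots$ cover $\mathcal A$. The averaging operators are contractions that converge pointwise to the identity, so they converge uniformly on each $S_i$. Choose $M_1<M_2<\cdots$ such that $\|a-a^{(m)}\|_1\le1/i$ for $a\in S_i$ and $m\ge M_i$. Take $\varepsilon_m=1/i$ for $M_i\le m<M_{i+1}$. □

A single pair of models will serve for the converse statements. Put $L=2^{d-1}+2$. Let $T$ be the vector formed by an $L^2(I)$-orthonormal basis of the polynomials with zero integral and degree at most $L-1$ in each variable. The *reference family* is the exponential family on $I$ given by
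$$f(x,\theta)=\exp\{\theta^TT(x)-\Lambda(\theta)\},\qquad\Theta_1=\{0\},\quad\Theta_2=\{|\theta|\le1\}.$$
It satisfies A1. Write $\mu(g)=\int Tg$. Since $\Lambda$ is convex and $\nabla\Lambda(0)=0$, we have $q(g)=1$ if and only if $\mu(g)=0$.

The Hessian of $\Lambda$ at $0$ is the identity. We can therefore fix $\epsilon\in(0,1)$ such that, for $|\mu(g)|\le\epsilon$, $e_2(g)$ is the Legendre transform of $\Lambda$ at $\mu(g)$, a strictly convex function of $\mu(g)$. By Bessel's inequality, this applies throughout
$$\mathcal G_\epsilon=\{g\in\mathcal G:\ \|g-1\|_\infty\le\epsilon\}.$$

**Theorem 1.** *Under A2, the following statements are equivalent.*

*(a) Each $\Pi_r$ has a common modulus.*

*(b) There is a sequence $\delta_n\to0$ such that $\max_k|\hat e_n(k)-e_k(g)|=O(\delta_n)$ a.s., for every family satisfying A1, every $g\in\mathcal G$ and every $\pi\in\Pi$.*

*(c) For the reference family, there are estimators $\tilde e_n$ and a sequence $\delta_n\to0$ such that $\tilde e_n-e_2(g)=O_P(\delta_n)$ for every $g\in\mathcal G$ and every $\pi\in\Pi$.*

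No uniformity in $(g,\pi)$ is required in (b) or (c).

We write $\rightharpoonup$ for weak convergence in $L^2$, which is metrizable on bounded sets. For observed data laws, $P_j\rightharpoonup P$ means that the densities are uniformly bounded and converge weakly on each pattern. Their $n$-fold tensor products then converge weakly too, since product functions span a dense subspace. Hence, for fixed $n$ and every bounded statistic $\phi$,
$$P_j\rightharpoonup P\quad\Longrightarrow\quad E_{P_j}\phi\to E_P\phi.\tag{3}$$

The next lemma shows that an oscillation of one pattern probability can imitate a change in the moments of $g$, whatever the other patterns reveal.

**Lemma 2.** *Let the mechanisms $\pi^j$ and $\bar\pi$ have the same components for all $s\in\mathcal R\setminus\{r\}$. Suppose that $a_j=\pi^j_r\rightharpoonup\bar a=\bar\pi_r$ and $\liminf\|a_j-\bar a\|_1>0$. Along a subsequence, there are uniformly bounded functions $D_j$ and a bounded function $D$, all with zero integral, such that*
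$$\mu(D_j)=0,\qquad\mu(D)\ne0,\qquad P_{g+tD_j,\pi^j}\rightharpoonup P_{g+tD,\bar\pi}$$
*for every $g\in\mathcal G$ bounded away from zero and all small $|t|$.*

**Proof.** Put $u_j=a_j-\bar a$. Along a subsequence, $u_j^2\rightharpoonup v$, where $v\ge0$ is a function of $x_r$ with $\int v>0$. Choose $\eta>0$ such that $A=\{x\in I:v(x_r)\ge\eta\}$ has positive measure. After relabeling the coordinates, we may suppose that $d\notin r$.

*First step.* We construct a bounded $D$, vanishing outside $A$, such that
$$\int D\,dx_i=0\quad(1\le i\le d),\qquad\int\bar\pi_*D\,dx_d=0,\qquad\mu(D)\ne0.\tag{4}$$

Let $\Gamma=\{0,1\}^{d-1}\times\{0,\dots,L-1\}$, with elements $\gamma=(\beta,\ell)$. Translations are continuous in $L^1$. So, for small $h>0$, the set of $x$ with $x+h\Gamma\subset A$ has positive measure. Let $E$ be a Borel subset of it with positive measure and diameter less than $h$. The sets $E+h\gamma$ are disjoint.

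For $x\in E$, let $\mathcal V(x)$ be the space of vectors $\alpha\in\mathbb R^L$ such that
$$\sum_\ell\alpha_\ell=0,\qquad\sum_\ell\alpha_\ell\,\bar\pi_*\big(x+h(\beta,\ell)\big)=0\quad\text{for all }\beta\in\{0,1\}^{d-1}.$$
There are $L-1$ equations, so $\mathcal V(x)\ne\{0\}$. The Vandermonde vectors $\tau_m(x)=((x_d+h\ell)^m)_\ell$, $0\le m\le L-1$, span $\mathbb R^L$. Hence, for some $m$, the orthogonal projection $\alpha(x)$ of $\tau_m(x)$ on $\mathcal V(x)$ is nonzero on a subset of $E$ of positive measure. The map $\alpha$ is bounded and measurable. Define
$$D\big(x+h(\beta,\ell)\big)=(-1)^{\beta_1+\dots+\beta_{d-1}}\alpha_\ell(x),\qquad x\in E,$$
and $D=0$ elsewhere.

The alternating signs give $\int D\,dx_i=0$ for $i<d$. The equations defining $\mathcal V(x)$ give the two identities in the direction $x_d$. Moreover,
$$\int x_1\cdots x_{d-1}x_d^m\,D(x)\,dx=(-h)^{d-1}\int_E|\alpha(x)|^2dx\ne0.$$
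As $\int D=0$, this implies $\mu(D)\neq0$, and (4) is proved.

*Second step.* Set $\psi=-\bar\pi_*D/v$ on $A$ and $\psi=0$ elsewhere, and let
$$D_j=u_j\psi-\mu(u_j\psi)^TT.$$
The functions $u_j$, $v$ and $1_A$ do not depend on $x_d$, so $\int u_j\psi\,dx_d=0$ by (4). Therefore $\int D_j=0$, and $\mu(D_j)=0$ by orthonormality. Since $u_j\psi\rightharpoonup0$, the difference $D_j-u_j\psi$ tends to zero uniformly.

We now compute the limit of the density of $P_{g+tD_j,\pi^j}$ on each pattern.

- On pattern $r$, it is $a_j(g_r+o(1))\rightharpoonup\bar a\,g_r$.
- On another incomplete pattern $s$, it is $\bar\pi_s(g+tD_j)_s\rightharpoonup\bar\pi_sg_s$.
- On the complete pattern, it is
$$(\bar\pi_*-u_j)\big(g+tu_j\psi+o(1)\big)\rightharpoonup\bar\pi_*g-tv\psi=\bar\pi_*(g+tD).$$

By (4), $g+tD$ and $g$ have the same proper marginals. These limits are thus the densities of $P_{g+tD,\bar\pi}$. □

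**Proof of Theorem 1.** Suppose (a), and let $\varepsilon_m$ be the sum of the moduli of the $\Pi_r$. Proposition 1 gives (b) with
$$\delta_n=\varepsilon_{m_n}^{1/4}+n^{-1/10}.\tag{5}$$
Clearly (b) implies (c).

Suppose (c). Fix $r$, fix the other components of the mechanism, and index the mechanism by $a=\pi_r$. With the $L^1$ distance, $\mathcal G_\epsilon$ is complete and separable. Fix a countable base of nonempty open sets. For $a\in\Pi_r$, the sets
$$A_N(a)=\big\{g\in\mathcal G_\epsilon:\ P_{g,a}(|\tilde e_n-e_2(g)|>N\delta_n)\le1/4\ \text{ for all }n\ge N\big\}$$
cover $\mathcal G_\epsilon$. They are closed, because $e_2$ is continuous and the law of the sample is continuous in $g$ for total variation. By Baire's theorem, one of them contains a set $B$ of the base. Thus $\Pi_r$ is the union of the countably many sets
$$S_{N,B}=\{a\in\Pi_r:\ B\subset A_N(a)\}.$$
By Lemma 1, it suffices to show that each $S_{N,B}$ is totally bounded.

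If it is not, it contains a sequence $a_j$ whose mutual $L^1$ distances are bounded below and which converges weakly to some $\bar a$. The limit has values in $[0,c_r]$, and Lemma 2 applies. By moving a point of $B$ slightly toward the constant $1$, we find $g\in B$ with $\|g-1\|_\infty<\epsilon$. For small $|t|$, the density $g+tD$ and all the densities $g+tD_j$ belong to $B$.

We have $e_2(g+tD_j)=e_2(g)$. By strict convexity, $t$ can be chosen so that $\Delta=|e_2(g+tD)-e_2(g)|>0$. Fix $n\ge N$ with $N\delta_n<\Delta/2$. The event $\{|\tilde e_n-e_2(g)|<\Delta/2\}$ has probability at least $3/4$ under $(g+tD_j,a_j)$, and at most $1/4$ under $(g+tD,a_j)$. By (3), both probabilities tend to its probability under $(g+tD,\bar a)$. This is a contradiction. □

## 3. Selection of the quasi true model from incomplete data

A *rule* is any sequence of statistics $\hat k_n$ with values in $\{1,\dots,K\}$. It may be randomized, and it may depend on the candidates and on $\Pi$. It is *consistent* on $\Pi$ if
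$$P_{g,\pi}\big(\hat k_n=q(g)\big)\to1\qquad\text{for every }g\in\mathcal G\text{ and }\pi\in\Pi.$$
It is *strongly consistent* if, for each such pair, $\hat k_n=q(g)$ for all large $n$ almost surely.

### 3.1 A weighted information criterion

Following the weighting idea of Hens et al. (2006), we select a minimizer of
$$IC_w(k)=-2n\,\hat e_n(k)+kC_n.$$
Let $\delta_n$ and $C_n$ be positive and possibly random. Suppose that, almost surely, $\max_k|\hat e_n(k)-e_k(g)|=O(\delta_n)$ and
$$\frac{C_n}n\to0,\qquad\frac{C_n}{n\delta_n}\to\infty.\tag{6}$$
With $q=q(g)$, we then have
$$IC_w(k)-IC_w(q)=2n\{e_q(g)-e_k(g)\}+(k-q)C_n+O(n\delta_n).$$
For $k<q$, the first term is positive and dominates. For $k>q$, it vanishes and the second term dominates. So, by Nishii's argument, (6) implies strong consistency.

### 3.2 Consistency conditions for arbitrary patterns

We call $\Pi_r$ *regular* if it has one of the following forms.

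* **(R1)** It is a countable union of weakly closed subsets of $L^2$. This covers all countable unions of compact sets or of closed convex sets.
* **(R2)** It equals $\{a\in\mathcal F:0\le a\le c_r\}$, where $\mathcal F$ is a Banach or Fréchet space that contains the constants and is continuously embedded in $L^\infty$.

**Theorem 2.** *Suppose that A2 holds and that each $\Pi_r$ is regular. The following statements are equivalent.*

*(a) Each $\Pi_r$ has a common modulus.*

*(b) There is a deterministic sequence $C_n$ for which $IC_w$ is strongly consistent on $\Pi$, for every family satisfying A1.*

*(c) The reference family admits a consistent rule on $\Pi$.*

*Under (a), any $C_n$ satisfying (6) with $\delta_n$ given by (5) may be used, and regularity is not needed for this implication.*

The converse rests on a condition that is necessary for every class, regular or not.

**Lemma 3.** *Suppose that A2 holds and that the reference family admits a consistent rule on $\Pi$. Then each $\Pi_r$ is a countable union of sets that are weakly closed relative to $\Pi_r$ and within which weak convergence implies convergence in $L^1$.*

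**Proof.** Fix all components of the mechanism except $a=\pi_r$. The set $\mathcal G^0_\epsilon=\{g\in\mathcal G_\epsilon:\mu(g)=0\}$ is convex, contains $1$, and is complete and separable in $L^1$. By consistency, it is covered by the closed sets
$$A_N(a)=\{g\in\mathcal G_\epsilon^0:\ P_{g,a}(\hat k_n=2)\le1/2\ \text{ for all }n\ge N\}.$$
By Baire's theorem, $\Pi_r$ is the union of the sets $S_{N,B}=\{a\in\Pi_r:B\subset A_N(a)\}$, where $B$ runs over a countable base of nonempty open subsets of $\mathcal G^0_\epsilon$. These sets are weakly closed in $\Pi_r$ by (3).

Suppose that $a_j\rightharpoonup\bar a$ within $S_{N,B}$, without convergence in $L^1$. Apply Lemma 2 to a subsequence. Choose $g\in B$ with $\|g-1\|_\infty<\epsilon$, and $t\ne0$ so small that $g+tD$ is a density and all the $g+tD_j$ lie in $B$. By (3),
$$P_{g+tD,\bar a}(\hat k_n=2)\le1/2\qquad\text{for all }n\ge N.$$
But $\bar a\in\Pi_r$ and $q(g+tD)=2$. This contradicts consistency. □

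**Proof of Theorem 2.** Theorem 1 and Section 3.1 show that (a) implies (b), for instance with $C_n=n\delta_n^{1/2}$. Clearly (b) implies (c). Suppose (c), and let $S_1,S_2,\dots$ be the sets given by Lemma 3 for $\Pi_r$.

*First case: (R1).* Write $\Pi_r=\bigcup_iF_i$ with $F_i$ weakly closed. Each $F_i$ is bounded, hence weakly compact. Each $F_i\cap S_j$ is then weakly compact, and therefore compact in $L^1$. Lemma 1 gives a common modulus.

*Second case: (R2).* The set $U_0=\{a\in\mathcal F:\operatorname{ess\,inf}a>0,\ \operatorname{ess\,sup}a<c_r\}$ is nonempty and open in $\mathcal F$. It is covered by the relatively closed sets $S_j\cap U_0$. By Baire's theorem, some $S_j$ contains a set $a_0+U$, where $U$ is a convex symmetric neighborhood of $0$ in $\mathcal F$. In particular, $U$ is uniformly bounded.

If $U$ were not totally bounded in $L^1$, it would contain a weakly convergent sequence $b_i$ with mutual $L^1$ distances bounded below. The functions $a_0+(b_i-b_{i+1})/2$ would lie in $S_j$ and converge to $a_0$ weakly but not in $L^1$, which is impossible. So $U$ is totally bounded. Since $\Pi_r\subset\bigcup_NNU$, Lemma 1 applies again. □

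### 3.3 Consistency conditions for one missing block

Regularity cannot be dropped from Theorem 2, as Section 4.2 will show. We now give the exact condition for arbitrary classes when there is a single incomplete pattern.

Write $X=(Z,Y)$, where $Z$ is always observed and the block $Y$ is missing with probability $a(Z)\le1-c$. A *design* is a pair $\xi=(p,a)$, where $p$ is a bounded density of $Z$. We identify $\xi$ with the law of $(Z,R)$ and use the topology of weak convergence of probability measures. The entropy of missingness is
$$H(\xi)=\int\varphi(a)\,p,\qquad\varphi(t)=-t\log t-(1-t)\log(1-t).$$

Let $\mathcal D$ be any set of designs. Consistency on $\mathcal D$ means consistency for every $(p,a)\in\mathcal D$ and every $g\in\mathcal G$ with marginal $p$. Thus $\mathcal D$ may also express knowledge of the distribution of $Z$.

**Theorem 3.** *For any set $\mathcal D$ of designs, the following statements are equivalent.*

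*(a) Every family satisfying A1 admits a consistent rule on $\mathcal D$.*

*(b) $\mathcal D$ is a countable union of relatively closed sets, and the restriction of $H$ to each of them is continuous.*

*(c) There are statistics $H_n$, based on $(Z_i,R_i)_{i\le n}$, such that under each $\xi\in\mathcal D$, almost surely, $H_n\to H(\xi)$ and $H_n\le H(\xi)$ for all large $n$.*

*(d) There is a data-driven $C_n$ for which $IC_w$ is strongly consistent on $\mathcal D$, for every family satisfying A1.*

*In (d), one may take*
$$C_n=n\big(|\hat H_n-H_n|+n^{-1/5}\big)^{1/4}.\tag{7}$$

Property (b) is the piecewise continuity of Jayne and Rogers (1982). Since $\hat H_n$ is always consistent, the whole content of (c) lies in the inequality.

**Proof.** *(a) implies (b).* We use only the family with $f(x,\theta)$ proportional to $\exp\{\theta(2y_1-1)\}$ on $I$, with $\Theta_1=\{0\}$ and $\Theta_2=[-1,1]$. For a design $\xi=(p,a)$ and a function $b(z)$ with $|b|\le1$, let $P_{\xi,b}$ be the observed data law generated by
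$$g(z,y)=p(z)\{1+b(z)(2y_1-1)\}.$$
Then $q(g)=1$ if and only if $\int bp=0$. Say that $b$ is *$N$-accepted* at $\xi$ if $P_{\xi,b}(\hat k_n=2)\le1/2$ for all $n\ge N$. For $\xi\in\mathcal D$, consistency shows that $b$ is $N$-accepted for some $N$ if and only if $\int bp=0$.

We first divide $\mathcal D$ into countably many sets. Fix $\xi\in\mathcal D$. The set $\mathcal B_\xi=\{b:|b|\le1,\ \int bp=0\}$ is convex, contains $0$, and is complete in $L^1$. For each $N$, its $N$-accepted elements form a closed set. By Baire's theorem, one of these sets contains a ball, whose center can be moved slightly toward $0$. So there are $N$, a rational $\rho>0$ and $b_1\in\mathcal B_\xi$ with $|b_1|\le1-3\rho$, such that every $b\in\mathcal B_\xi$ with $\|b-b_1\|_1\le4\rho$ is $N$-accepted.

Let $M\ge\|p\|_\infty$ be an integer. Choose $b_0$ in a fixed countable $L^1$-dense subset of $\{|b|\le1-3\rho\}$ with $\|b_0-b_1\|_1\le\rho/M$. Then
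$$\begin{gathered}p\le M,\qquad\Big|\int b_0p\Big|\le\rho,\\ \text{every }b\text{ with }|b-b_0|\le3\rho\text{ and }\int bp=0\text{ is }N\text{-accepted at }\xi.\end{gathered}\tag{8}$$
There are countably many choices of $(M,N,\rho,b_0)$. Fix one, and let $S$ be the set of $\xi\in\mathcal D$ that satisfy (8).

We claim that $H(\xi_j)\to H(\xi)$ whenever $\xi_j=(p_j,a_j)\in S$ converges to $\xi=(p,a)\in\mathcal D$. It is enough to prove this along a subsequence of any given subsequence. Since $p_j\le M$, we have $p_j\rightharpoonup p$ and $a_jp_j\rightharpoonup ap$. Put
$$\Delta_j=\frac{a_j-a}{1-a},\qquad t_j^\pm=\int(b_0\pm\rho\operatorname{sign}\Delta_j)\,p_j,\qquad b_j^\pm=b_0\pm\rho\operatorname{sign}\Delta_j-t_j^\pm.$$
Then $\int\Delta_jp_j\to0$, $|t_j^\pm|\le2\rho$ and $\int b_j^\pm p_j=0$. By (8), $b_j^\pm$ is $N$-accepted at $\xi_j$.

Along a subsequence, $(1-a_j)p_jb_j^\pm$ converges weakly for both signs. The limits are bounded in absolute value by $(1-a)p$, so they can be written $(1-a)p\,b^\pm$ with $|b^\pm|\le1$. It follows that $P_{\xi_j,b_j^\pm}\rightharpoonup P_{\xi,b^\pm}$. By (3), $b^\pm$ is $N$-accepted at $\xi$, and hence $\int b^\pm p=0$. Integrating against the fixed bounded function $1/(1-a)$, we obtain
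$$-\int\Delta_j\,b_j^\pm p_j=\int\frac{(1-a_j)p_jb_j^\pm}{1-a}\longrightarrow\int b^\pm p=0.$$
The difference of these two relations is
$$2\rho\int|\Delta_j|\,p_j-(t_j^+-t_j^-)\int\Delta_jp_j\longrightarrow0.$$
Therefore $\int|a_j-a|\,p_j\to0$. Since $\varphi$ is uniformly continuous,
$$H(\xi_j)=\int\varphi(a)\,p_j+o(1)\longrightarrow H(\xi),$$
which proves the claim.

By the claim, each point of the closure of $S$ in $\mathcal D$ can be approximated by points of $S$ both in distance and in the value of $H$. A second use of the claim then shows that $H$ is continuous on this closure. These closures cover $\mathcal D$, so (b) holds.

*(b) implies (c).* We use the least-index device of Cover (1973) and Dembo and Peres (1994). Let $(\phi_i)$ be dense in the unit ball of the continuous functions of $(z,r)$, and metrize the laws of $(Z,R)$ by
$$\varrho(\xi,\xi')=\sum_{i\ge1}2^{-i}\Big|\int\phi_i\,d(\xi-\xi')\Big|.$$
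The empirical law $\hat\xi_n$ satisfies $E\varrho(\hat\xi_n,\xi)\le n^{-1/2}$. The argument used for $V_n$ in Proposition 1 gives $\varrho(\hat\xi_n,\xi)=O(n^{-1/4})$ almost surely. So $\xi$ eventually lies in the open ball $U_n$ with center $\hat\xi_n$ and radius $n^{-1/5}$.

Let $F_1,F_2,\dots$ be the closed sets in (b). Let $i_n$ be the least $i$ such that $F_i$ meets $U_n$, and set
$$H_n=\inf\{H(\xi'):\ \xi'\in F_{i_n}\cap U_n\},$$
with $H_n=0$ if there is no such $i$. This is measurable, because the centers of the open balls of given radius that meet a given set form an open set.

Let $F_i$ be the first set containing $\xi$. The earlier sets are at positive distance from $\xi$, so $i_n=i$ eventually. Then $H_n\le H(\xi)$ for large $n$, and $H_n\to H(\xi)$ by continuity on $F_i$.

*(c) implies (d).* Put $\delta_n=(|\hat H_n-H_n|+n^{-1/5})^{1/2}$, which tends to zero almost surely. For large $n$, we have $\hat H_n-H\le\hat H_n-H_n$ by (c), and $\hat H_n-H\ge-n^{-1/5}$ by (1). Hence (2) gives $\max_k|\hat e_n(k)-e_k(g)|=O(\delta_n)$. The penalty (7) equals $n\delta_n^{1/2}$ and satisfies (6).

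Finally, (d) clearly implies (a). □

Consider next dropout, where the incomplete patterns are $\{1,\dots,t\}$ for $1\le t<d$. Let $\lambda_t(x_1,\dots,x_t)$ be the probability that a record which has reached time $t$ stops there. Suppose that the $\lambda_t$ range separately over arbitrary nonempty classes $\mathcal A_t$ with values in $[0,1-c']$, where $c'>0$ is known.

**Corollary 1.** *Every family satisfying A1 admits a rule that is consistent for all $g\in\mathcal G$ and all these hazards if and only if, for each $t$, the set of all designs $(p,a)$ on $[0,1]^t$ with $a\in\mathcal A_t$ satisfies the conditions of Theorem 3. In that case $IC_w$, with $c=(c')^{d-1}$ and a penalty of the form (7), is strongly consistent.*

**Proof.** Fix $t$ and the hazards $\lambda_s$, $s\ne t$. Take a sample in which the block $(X_{t+1},\dots,X_d)$ is missing with probability $a\in\mathcal A_t$. Deleting further entries at random, according to the fixed hazards, uses only observed values. It produces a dropout sample with $\lambda_t=a$. A consistent rule for dropout thus yields a randomized rule as in Theorem 3(a).

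Conversely, let $\kappa_t$ be the probability of reaching time $t$, and let $\hat\kappa_t$ be its empirical frequency. The records that reach $t$ form an i.i.d. sample from a design $(p_t,\lambda_t)$ with $p_t$ bounded. If $H^t$ is the entropy of this design, then $H=\sum_t\kappa_tH^t$. Let $H^t_n$ be the statistic of Theorem 3(c) computed from these records. Then
$$H_n=\sum_t(\hat\kappa_t-n^{-1/4})_+\,(H_n^t)_+$$
converges to $H$ and is eventually at most $H$, almost surely. The proof that (c) implies (d) did not depend on the patterns, so it applies. □

## 4. Examples

### 4.1 Smoothness classes

Let the patterns be arbitrary, and let $\Pi_r$ consist of all Hölder continuous functions with values in $[0,c_r]$, with unknown exponent and constant. The sequence $\varepsilon_m=1/(m+1)$ is a common modulus. By Theorem 2, $IC_w$ is strongly consistent with $C_n=n/\log\log n$.

Suppose instead that, for one nonempty $r$, the class $\Pi_r$ is of type (R2), where $\mathcal F$ is either the space of continuous functions or the space of bounded $C^\infty$ functions on the open cube. Fix $i\in r$. Every neighborhood of $0$ in $\mathcal F$ contains all the functions $\chi(x_r)\cos(jx_i)$, $j\ge1$, for some small nonzero bump $\chi$. In the $C^\infty$ case, $\chi$ is supported outside the compact set on which the neighborhood restricts derivatives. So no neighborhood is totally bounded in $L^1$. By the proof of Theorem 2, the reference family has no consistent rule, however small $c_r$ is.

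### 4.2 Mechanisms with two or three values

Take one missing block, with $Z$ of dimension at least one and $p$ unrestricted. Let $\mathcal A$ be the class of all measurable functions with values in a known finite set $V\subset[0,1-c]$. This class is complete in $L^1$.

If $V$ has two points, $\varphi$ is affine on $V$. Then $H$ is an affine function of $P(R=*)$, and Theorem 3 gives a strongly consistent criterion. On the other hand, every ball of $\mathcal A$ contains functions that alternate between the two values on thinner and thinner slabs of a small cube. Totally bounded subsets of $\mathcal A$ are therefore nowhere dense, and by Baire's theorem $\mathcal A$ has no common modulus. By Theorem 1, *the quasi true model of the reference family can be selected consistently although $e_2(g)$ cannot be estimated at any rate.*

If $V$ has three points, the reference family has no consistent rule. Otherwise, by Baire's theorem, one of the sets in Lemma 3 would contain a ball of $\mathcal A$. This ball contains a function equal to the middle value on a small cube. It also contains the functions obtained by replacing that value, on thin slabs of suitable proportions, by the two extreme values. These converge to the first function weakly but not in $L^1$, a contradiction.

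### 4.3 Linear regression with a missing covariate

The impossibility is not peculiar to the reference family or to discontinuous densities. Take one missing block, with $Z$ of dimension at least one. Let $K=2$ and $\Theta_1=\{\theta\in\Theta_2:\theta_\nu=0\}$, with $\Theta_2$ compact. Suppose that $l$ and its first two derivatives in $\theta$ are continuous on $\Theta_2\times I$.

Let $g_0$ be a positive continuous density. Suppose that $\int l(\theta,\cdot)g_0$ has a unique maximizer $\theta_0$ over $\Theta_2$, which lies in $\Theta_1$, is interior to $\Theta_2$, and has a nonsingular Hessian. Write
$$s=\nabla_\theta l(\theta_0,\cdot),\qquad W_g=-\int\nabla^2_\theta l(\theta_0,\cdot)\,g,$$
and let $\zeta_g$ be the last coordinate of $W_g^{-1}s$.

**Proposition 2.** *Suppose that $\zeta_{g_0}$ is not a function of $z$ alone. Then, for each $\eta\in(0,1)$, no rule is consistent for all continuous densities with $|g-g_0|\le\eta$ and all continuous mechanisms with $0\le a\le\eta$.*

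**Proof.** We may decrease $\eta$. By continuity, we can arrange that $\eta<\min g_0$ and that every $g$ considered has the following two properties. The maximizer $\theta_g$ over $\Theta_2$ is unique, and is the only critical point in a fixed ball around $\theta_0$ on which the Hessian is negative definite. Also, $\zeta_g$ is not a function of $z$ alone.

The pairs $(g,a)$ considered that satisfy $\int sg=0$ form a convex set, which is complete for the supremum norm. On this set $\theta_g=\theta_0$ and $q(g)=1$. Suppose that a consistent rule exists. By Baire's theorem, there are $N$ and a relative neighborhood of some pair $(g,a)$ on which $P(\hat k_n=2)\le1/2$ for all $n\ge N$. By convexity, we may take $\|g-g_0\|_\infty<\eta$ and $0<a<\eta$.

Set $\psi=\zeta_g-\int\zeta_g\,dy$, which is not zero, and $u_j=\cos(jz_1)$. Let $D_j$ be $u_j\psi$ minus its $L^2$ projection on the span of $1$ and the coordinates of $s$. This projection tends to zero uniformly. For small $t>0$, all the pairs $(g+tD_j,\,a+tu_j)$ lie in the neighborhood. Since $u_j^2\rightharpoonup1/2$, the computation in Lemma 2 gives
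$$P_{g+tD_j,\,a+tu_j}\rightharpoonup P_{g_t,a},\qquad g_t=g-\frac{t^2\psi}{2(1-a)}.$$
By (3), $P_{g_t,a}(\hat k_n=2)\le1/2$ for all $n\ge N$.

By the implicit function theorem, the last coordinate of $\theta_{g_t}$ is
$$-t^2\int\frac{\zeta_g\psi}{2(1-a)}+o(t^2)=-t^2\int\frac{\psi^2}{2(1-a)}+o(t^2).$$
So, for small $t$, $g_t$ is a continuous density within $\eta$ of $g_0$ with $q(g_t)=2$. This contradicts consistency. □

Consider the first two regression models of El Matouat et al. (2016, Section 4.2). The larger one is $y\mid x\sim\mathcal N(\beta_0+\beta_1x,\sigma^2)$ with a normal covariate $x$, and the smaller one sets $\beta_1=0$. The covariate is missing with a probability that depends on the response.

Take $g_0$ uniform on the unit square and $\Theta_2$ a small closed ball around $\theta_0$. Then $\zeta_{g_0}=12(x-\frac12)(y-\frac12)$, and Proposition 2 applies. If the mechanism is only known to be continuous, no rule can consistently decide whether the quasi true slope is zero, even with an arbitrarily small fraction of missing values. If the mechanism is known to be logistic and at most $1-c$, Theorem 2 provides a strongly consistent criterion.

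## 5. Conclusion

For data missing at random, an extension of Nishii's theorem to all candidate families and all bounded densities requires knowledge of the mechanism. For arbitrary patterns and regular product classes, the knowledge required is exactly a common modulus of continuity in $L^1$. For one missing block and arbitrary classes, it is exactly what allows the entropy of missingness to be estimated from below, and dropout reduces to this case. In each of these settings the same weighted likelihood can be used, and only the penalty depends on the class.

Two questions are not settled here. For non-monotone patterns and classes that are not regular, a gap remains between the sufficient condition of Theorem 2 and the necessary condition of Lemma 3. Also, our penalties are much larger than Nishii's, and we make no claim that they are minimal.

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In: Petrov, B.N., Csáki, F., eds. *Second International Symposium on Information Theory* (pp. 267–281). Budapest: Akadémiai Kiadó.

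Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Cavanaugh, J.E., Shumway, R.H. (1998). An Akaike information criterion for model selection in the presence of incomplete data. *J. Stat. Plann. Inference* 67:45–65.

Chérief-Abdellatif, B.-E., Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Cover, T.M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Stat.* 1:862–871.

Dembo, A., Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Stat.* 22:106–117.

El Matouat, A., Djibril Moussa, F., Hamzaoui, H. (2016). Consistency of information criteria for model selection with missing data. *Commun. Stat. Theory Methods* 45(23):6900–6914.

Hens, N., Aerts, M., Molenberghs, G. (2006). Model selection for incomplete and design-based samples. *Stat. Med.* 25(14):2502–2520.

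Ibrahim, J.G., Zhu, H., Tang, N. (2008). Model selection criteria for missing-data problems using the EM algorithm. *J. Am. Stat. Assoc.* 103:1648–1658.

Jayne, J.E., Rogers, C.A. (1982). First level Borel functions and isomorphisms. *J. Math. Pures Appl.* 61:177–205.

Le Cam, L., Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Stat.* 31:140–150.

Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. *J. Multivar. Anal.* 27:392–403.

Robins, J.M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Stat.* 45(5):1951–1987.

Robins, J.M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16:285–319.

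Rubin, D.B. (1976). Inference and missing data. *Biometrika* 63:581–592.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Stat.* 6:461–464.

Shimodaira, H. (1994). A new criterion for selecting models from partially observed data. In: Cheeseman, P., Oldford, R.W., eds. *Selecting Models from Data* (pp. 21–29). New York: Springer.

Shimodaira, H., Maeda, H. (2018). An information criterion for model selection with missing data via complete-data divergence. *Ann. Inst. Stat. Math.* 70:421–438.

Sun, B., Tchetgen Tchetgen, E.J. (2018). On inverse probability weighting for nonmonotone missing at random data. *J. Am. Stat. Assoc.* 113:369–379.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Zou, Y., Hu, H., Kremling, G., Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
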